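# The Price of Arbitrary Cellwise Corruption in Well-Conditioned Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can be learned from $n$ observations of a centered, well-conditioned, $d$-dimensional Gaussian vector when an adversary inspects the data and overwrites $n_2\ge1$ entries per variable. For $d\lesssim n/\log^5n$, we answer this for all tests and all estimation problems with a metric loss. Tolerating the corruption is equivalent to achieving failure probability $\exp(-dn_2^2/n)$ on clean data, up to logarithmic terms in the exponent and constant factors in accuracy and sample size. Here $n_2$ bounds the root mean square of the numbers of corrupted entries in the columns, so the positive direction also covers the usual model with at most $n_2$ per column. The resulting estimator is not computationally efficient. We also determine, up to logarithms and in every dimension, the detection boundary for testing a specified well-conditioned model when $n_2\gtrsim\log(n+d)$.

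## 1 Introduction

A Gaussian graphical model (GGM) records conditional independence through the zeros of a precision matrix $\Theta=\Sigma^{-1}$. Its statistical theory is well developed for clean data (Meinshausen & Bühlmann, 2006; Cai et al., 2011). When variables are measured separately, however, errors strike individual entries, and every observation may contain some.

Wang & Gu (2017) studied an adversarial form of this problem, in which up to $n_2$ entries of each variable are replaced by arbitrary values. They analyzed a robust version of CLIME and a test for one edge, and found that the clean estimation rate survives while $n_2\lesssim\sqrt{n/\log d}$. Their work raises a broader question: for an arbitrary inferential task, what does this corruption cost?

In this paper we give one answer for all tasks. Suppose that the spectrum of $\Sigma$ is bounded away from zero and infinity and that $d\lesssim n/\log^5n$. Then whatever can be done on a constant fraction of a clean sample with failure probability
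$$\exp\{-C(\log n+dn_2^2\log^3n/n)\}$$
can be done on the corrupted sample, with a constant loss in accuracy. A converse with exponent $c\,dn_2^2/n$ holds for every task if the adversary may distribute its budget unevenly over the columns. No sparsity, convexity or smoothness is required.

Direct arguments do not reach this exponent. Discarding corrupted observations leaves nothing once $dn_2\ge n$. Treating the corruption as a Euclidean perturbation gives the exponent $dn_2$, which is too large by a factor $n/n_2$. Nor is the sample covariance stable enough. Resampling $n_2$ rows changes it from $S$ to $S'$ with $n\|S-S'\|_F^2\asymp n_2d^2/n$, which exceeds $dn_2^2/n$ when $d\gg n_2$.

We show that this excess behaves like noise. A direction can be badly disturbed only if it carries information about individual observations. An information inequality (Lemma A.1) shows that a direction computed from noisy summaries can acquire such information only if some such direction is already disturbed. These two facts give a contracting recursion.

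Section 2 reviews related work, Section 3 sets up the problem, and Section 4 states the results. Section 5 lists open questions. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\infty,\infty}$ for the largest absolute entry. Column $j$ of $X$ is $X_{*j}$, and $P_\Sigma^n$ is the law of $n$ independent $N(0,\Sigma)$ rows. The symbols $\xi,\xi',\xi_1,\dots$ denote fresh standard Gaussian vectors in the relevant Euclidean space; matrices carry the Frobenius inner product. Entropy, mutual information, relative entropy and quadratic Wasserstein distance are $\mathsf H,\mathsf I,\mathrm{KL},\mathsf W_2$. Positive constants $c,C$ depend only on the eigenvalue bound $\kappa$ below and may change between lines.

## 2 Related Work

Cellwise contamination was formalized by Alqallaf et al. (2009); Hubert et al. (2026) survey the area. Loh & Tan (2018), like Wang & Gu (2017), estimate covariances pair by pair and then apply a sparse precision estimator. Liu et al. (2021) study mean estimation and relate indistinguishability of two populations to a Hamming transport distance. Diakonikolas et al. (2025) determine the optimal error of linear regression with corrupted coordinates when samples are unlimited. At finite sample sizes, an adversary can also confuse two *mixtures* of models without confusing any fixed pair. Our results account for this.

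That effect is known when whole observations are corrupted. Narayanan (2022) and Canonne et al. (2023) determine the sample complexity of robust Gaussian mean testing up to logarithms. Diakonikolas & Kane (2021) show that covariance testing needs order $d^2$ samples at a constant contamination rate. These are the closest predecessors of Theorem 4.6. Ozminkowski et al. (2026) treat constrained covariance estimation with corrupted rows. Blanc & Valiant (2024) give a general reduction from adaptive to oblivious adversaries, at a polynomial cost in sample size. We know of no earlier characterization of cellwise robustness for arbitrary targets.

Several of our tools are borrowed. The converse uses the coupling of Marton (1986), and the link between concentration and poisoning appears in Mahloujifar et al. (2019). Controlling a data-dependent choice by mutual information follows Russo & Zou (2016). Splitting a Gaussian observation is standard in statistical reductions (Brennan et al., 2018). Lemma A.2 rests on the Bartlett decomposition. Lemma A.1 is related in spirit to the entropy representation of Lehec (2013) and the relay bounds of Liu & Özgür (2020).

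## 3 Problem Setup and Estimation Method

### 3.1 Problem Setup

Let $X\sim P_\Sigma^n$, where $\Sigma$ belongs to a known class $\mathcal U$. An adversary who knows $\Sigma$, $X$ and our procedure, but not its internal randomness, produces the observed matrix $\widetilde X$. Let $N_j$ count the altered entries of column $j$, and define the metric
$$\operatorname{ham}(X,\widetilde X)=\Big(\frac1d\sum_{j=1}^dN_j^2\Big)^{1/2}.$$
The adversary has *uniform budget* $n_2$ if $\max_jN_j\le n_2$, as in Wang & Gu (2017). It has *pooled budget* $n_2$ if $\operatorname{ham}(X,\widetilde X)\le n_2$. The pooled adversary is the stronger one.

A *target* is any map $\tau$ from $\mathcal U$ to a separable metric space with metric $\rho$. For $r>0$, a possibly randomized estimator is *$(r,\delta)$-accurate* if
$$\mathbb P\{\rho(\widehat\tau,\tau(\Sigma))>r\}\le\delta$$
for all $\Sigma\in\mathcal U$ and all adversaries under consideration. Composite hypothesis testing and graph selection correspond to the discrete metric and a small $r$.

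### 3.2 Estimation Method

For a well-conditioned class, choose $\Sigma_1,\dots,\Sigma_M\in\mathcal U$ such that every $P_\Sigma^n$, $\Sigma\in\mathcal U$, is within total variation distance $10^{-3}$ of some $P_{\Sigma_a}^n$. Consider the following game.

- Nature chooses $a$ and an adversary with pooled budget $n_2$, who may also write the values $\pm\infty$.
- The statistician chooses a continuous map from $[-\infty,\infty]^{n\times d}$ to distributions on $\{1,\dots,M\}$, and uses it to draw $\widehat a$ from $\widetilde X$.
- The statistician wins if $\rho(\tau(\Sigma_{\widehat a}),\tau(\Sigma_a))\le4r$.

We take a map whose worst-case winning probability is within $10^{-3}$ of the supremum, and report $\tau(\Sigma_{\widehat a})$. The work lies in bounding the value of this game.

### 3.3 Hypothesis Test

Our main example asks whether the data follow a specified model, which we take to be the empty graph with unit variances:
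$$H_0:\Sigma=\mathbf I\qquad\text{versus}\qquad H_1:\|\Sigma-\mathbf I\|_F\ge\alpha,\quad\kappa^{-1}\mathbf I\preceq\Sigma\preceq\kappa\mathbf I.\tag{3.1}$$
Measuring separation by $\|\Theta-\mathbf I\|_F$ changes it by at most a factor $\kappa$. On clean data, the critical value of $\alpha^2$ has order $d/n$ (Cai & Ma, 2013).

## 4 Main Results

We use one condition on the model.

**Assumption 4.1.** Every $\Sigma\in\mathcal U$ has its eigenvalues in $[1/\kappa,\kappa]$.

Put
$$L_0=\log n+\frac{dn_2^2}{n}\log^3n.$$

**Theorem 4.2.** Under Assumption 4.1, there are $c_0,C_0>0$ depending only on $\kappa$ with the following property. Let $n\ge2$, $d\le c_0n/\log^5n$ and $m\le c_0n$. If a target has an $(r,e^{-C_0L_0})$-accurate estimator from $m$ clean observations, then the estimator of Section 3.2 is $(6r,0.01)$-accurate from $n$ observations corrupted with pooled budget $n_2$.

The converse holds in every dimension.

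**Theorem 4.3.** Under Assumption 4.1, suppose a target has an $(r,0.01)$-accurate estimator from $n$ observations corrupted with pooled budget $n_2\ge1$. Then it has a $(3r,e^{-c\,dn_2^2/n})$-accurate estimator from $n$ clean observations.

**Remark 4.4.** Together, the theorems replace a robustness problem by a large deviation problem with no adversary. For example, let $f$ be any 1-Lipschitz function of a clean $m\times d$ sample. By Gaussian concentration and Theorem 4.2, $\mathbb E_\Sigma f$ can be estimated from corrupted data within $C\sqrt{L_0}$. With $\epsilon=n_2/n$, the corruption contributes $\epsilon\sqrt{nd}$ to this bound, up to logarithms. Gross errors in a fraction $\epsilon$ of the cells therefore act like errors of size $\epsilon$ in every cell, although their root mean square size is at least of order $\sqrt\epsilon$.

**Corollary 4.5.** Under Assumption 4.1, suppose a target has an $(r,1/3)$-accurate estimator from $m_0$ clean observations. If $n\ge C(m_0\log^3n+d\log^5n)$, it has an $(18r,0.01)$-accurate estimator from $n$ observations corrupted with pooled budget $\sqrt{n/d}$.

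The next theorem shows that the exponent $dn_2^2/n$ cannot be improved beyond logarithms even for the uniform budget. Write $N=n+d$ and
$$\psi=\frac dn+\frac{dn_2^2}{n^2}+n_2\Big(\frac dn\Big)^{3/2}.$$

**Theorem 4.6.** Consider (3.1) with $\kappa\ge2$, $n,d\ge2$ and $0\le n_2\le n$.

1. If $\alpha^2\ge C\psi\log^4N$, some test has both error probabilities at most $0.01$ against pooled budget $n_2$.
2. If $n_2\ge C\log N$ and $\alpha^2\le c\min\{d,\psi/\sqrt{\log N}\}$, no test has both error probabilities at most $0.1$, even against uniform budget $n_2$.

**Remark 4.7.** The last term of $\psi$ exceeds the clean rate by the factor $n_2\sqrt{d/n}$. At the level $n_2\approx\sqrt n$, which is harmless for the estimation rate of Wang & Gu (2017), this factor is about $\sqrt d$. When $d\ge n^3$, a logarithmic number of corrupted entries per variable hides alternatives with $\alpha^2\asymp d$. A bounded number of clean observations would detect those alternatives.

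## 5 Conclusions and Future Work

For centered, well-conditioned Gaussian models with $d\lesssim n/\log^5n$, the cost of pooled cellwise corruption is governed, up to logarithms, by the single confidence level $\exp(-dn_2^2/n)$.

Several questions remain. We have not proved the general reduction for larger $d$, where Theorem 4.6 treats only one problem. Under the uniform budget, our sufficient condition can be pessimistic for targets that involve few variables. Finally, the estimator requires a bound on $n_2$, and we have no efficient algorithm for it.

## Appendix A. Proof of Theorem 4.2

Throughout this appendix, $d\le c_0n/\log^5n$ and $m\le c_0n$ for a sufficiently small $c_0$. In particular, $n$ is large. Besides standard Gaussian concentration and random matrix bounds (Vershynin, 2018), we use the following facts.

**(F1)** If $Y$ is square integrable and $V_t=\sqrt tY+\xi$, then $\frac{\mathrm d}{\mathrm dt}\mathsf I(Y;V_t)=\frac12\|Y-\mathbb E[Y|V_t]\|_{L^2}^2$ (Guo et al., 2005).

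**(F2)** If $Y$ has density $f$ relative to the law of $\xi$, then $\mathsf W_2^2(Y,\xi)\le2\,\mathrm{KL}(Y\|\xi)\le\|\nabla\log f(Y)\|_{L^2}^2$ (Talagrand, 1996; Gross, 1975). For $Y=Z+\xi'$, this gives $\mathsf W_2(Y,\xi)\le\|\mathbb E[Z|Y]\|_{L^2}$. Also, by convexity, $\mathrm{KL}(Y+\xi\|Y'+\xi)\le\frac12\mathsf W_2^2(Y,Y')$.

**(F3)** If $O$ is a uniformly random $n\times d$ matrix with orthonormal columns and $d<n$, a 1-Lipschitz function of $O$ exceeds its median by $t$ with probability at most $Ce^{-cnt^2}$ (Meckes, 2019).

**(F4)** Taking a triangular part of a $d\times d$ matrix multiplies its spectral norm by at most $C\log(2d)$ (Kwapień & Pełczyński, 1970).

**(F5)** The quantile coupling of $(\chi_\nu^2-\nu)/\sqrt{2\nu}$ with a standard normal $g$ has $L^2$ error $O(\nu^{-1/2})$ (Rio, 2009). Consequently, $\chi_\nu=\sqrt\nu+g/\sqrt2+O_{L^2}(\nu^{-1/2})$.

### A.1 An information inequality

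**Lemma A.1.** Let $Z$ be square integrable, let $Y=Z+\xi$, and let $A$ be a finite-valued function of $Y$. Then
$$\mathsf I(A;Z)\le\sqrt{2\mathsf H(A)}\;\|\mathbb E[Z|Y]\|_{L^2}.$$

*Proof.* Let $V_t=\sqrt tY+\xi'$, and set
$$u_t=\mathbb E[Y|A,V_t]-\mathbb E[Y|V_t],\qquad v_t=\mathbb E[Y|A,Z,V_t]-\mathbb E[Y|Z,V_t].$$
We have $\mathsf I(A;V_t)=\mathsf I(Y;V_t)-\mathsf I(Y;V_t|A)$. This tends to $\mathsf H(A)$ as $t\to\infty$, as one sees by realizing the $V_t$ on one Brownian path and using martingale convergence. The same statements hold conditionally on $Z$. By (F1),
$$2\mathsf H(A)=\int_0^\infty\|u_t\|_{L^2}^2\,\mathrm dt,\qquad2\mathsf H(A|Z)=\int_0^\infty\|v_t\|_{L^2}^2\,\mathrm dt.$$
Since $\mathbb E[Y|Z,V_t]=(Z+\sqrt tV_t)/(1+t)$,
$$u_t=\mathbb E[v_t|A,V_t]+\frac{\mathbb E[Z|A,V_t]-\mathbb E[Z|V_t]}{1+t}.$$
The numerator has $L^2$ norm at most $\gamma=\|\mathbb E[Z|Y]\|_{L^2}$, because $(A,V_t)$ is a randomized function of $Y$. As $\int_0^\infty(1+t)^{-2}\mathrm dt=1$, Minkowski's inequality gives
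$$\sqrt{2\mathsf H(A)}\le\sqrt{2\mathsf H(A|Z)}+\gamma.$$
Factoring $\mathsf H(A)-\mathsf H(A|Z)$ as a difference of squares proves the lemma. ∎

### A.2 An encoding that absorbs Gaussian noise

We will add Gaussian noise to summaries of the data, but the clean estimator expects an exact Gaussian sample. The next lemma reconciles the two.

Let $\mathcal K$ consist of the real symmetric $d\times d$ matrices with spectrum in $[1/(2\kappa),2\kappa]$. Let $\mathcal D$ consist of the complex symmetric matrices at spectral distance less than $c_1/\log n$ from $\mathcal K$, where $c_1$ is a small constant. Put $p=d+m$.

**Lemma A.2.** There are a random seed $\omega$, maps $\Phi_\omega:\mathcal K\to\mathbb R^{p\times d}$, and a decoder, none depending on $\Sigma$, with these properties.

(a) Each $\Phi_\omega$ extends holomorphically to $\mathcal D$, where $\|\mathrm d\Phi_\omega\|_F\le C\sqrt n\|\mathrm dS\|_F$.

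(b) Let $\Sigma$ satisfy Assumption 4.1, let $X\sim P_\Sigma^n$ be independent of $\omega$, and put $S=X^\top X/n$. From $(\Sigma,X,\omega)$ and fresh randomness one can construct $Z$ with
$$\mathbb E\big[\|Z-\Phi_\omega(S)\|_F^2;\ S\in\mathcal K\big]\le C.$$
On input $Z+\sqrt2\xi$, the decoder aborts with probability at most $e^{-cn}$. Otherwise it returns a matrix $Y$, and $\mathbb P(\text{no abort},\,Y\in\cdot)\le P_\Sigma^m(\cdot)$.

*Proof.* **Construction.** Let $Q_j$ be the inverse of the leading $(j-1)\times(j-1)$ block of $S$, padded with zeros to size $d\times d$. Define
$$w_j=e_j-Q_jSe_j,\qquad s_j=w_j^\top Sw_j,\qquad W=[w_1,\dots,w_d].$$
Then $W$ is unit upper triangular, $SW$ is lower triangular, $Q_j=\sum_{l<j}w_lw_l^\top/s_l$, and $S^{-1}=\sum_lw_lw_l^\top/s_l$.

Let $K=16\kappa$, and let $\mathbf I_{\ge j}$ project onto the coordinates $j,\dots,d$. The $d\times2d$ matrix
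$$M_j=\big[\,W\operatorname{diag}(s)^{-1/2}\mathbf I_{\ge j},\ \ (K\mathbf I-S^{-1})^{1/2}\,\big]$$
satisfies $M_jM_j^\top=K\mathbf I-Q_j$.

The seed consists of the following independent variables, for $j\le d$:

- $u_j$, the first $2d$ coordinates of a uniform unit vector in $\mathbb R^{n-j+1}$;
- $u_j'$, a uniform unit vector in $\mathbb R^p$;
- $\zeta_j\sim N(0,1)$.

Set $\nu_j=n-j+1-2d$, $\theta_j=1-\|u_j\|_2^2$ and $\widehat v_j=Kns_j\theta_j/\nu_j$. Define
$$q_j(x)=\Big(\frac{x-2}2-\frac{px^2}{2\nu_j(x-2)}\Big)^{1/2},\qquad R_j=\sqrt{p(\widehat v_j-2)}+\zeta_jq_j(\widehat v_j).$$
Column $j$ of $\Phi_\omega(S)$ is
$$\begin{pmatrix}\sqrt n\,w_j+\sqrt{ns_j}\,M_ju_j\\0_m\end{pmatrix}+R_ju_j'.\tag{A.1}$$

Write $U=[u_1,\dots,u_d]$. Let $U_1$ be the lower triangular part of its top half, and $U_2$ its bottom half. We use (A.1) when $\|U\|_2\le1/2$, $\|U_1\|_2\le1$ and $\max_j|\zeta_j|\le\sqrt n$. For all other seeds we set $\Phi_\omega=0$. A net argument gives $\|U\|_2\le C\sqrt{(d+\log n)/n}$ with probability at least $1-n^{-11}$. By (F4), the exceptional seeds thus have probability at most $n^{-10}$.

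For the remaining seeds and $S\in\mathcal K$, we have $\widehat v_j\in[4,C]$. On this interval $q_j^2\ge1/2$, since $p\le\nu_j/8$.

**Proof of (a).** Write $S=S_0+H$, with $S_0\in\mathcal K$ and $\|H\|_2<c_1/\log n$. Then $\|S^{-1}\|_2,\|Q_j\|_2\le4\kappa$ and $\|w_j\|_2\le C$.

With $*$ denoting conjugate transpose, $W^*SW$ is lower triangular. Hence the strictly upper triangular part of the Hermitian matrix $W^*S_0W$ equals that of $-W^*HW$. By (F4),
$$\frac{\|W\|_2^2}{2\kappa}\le\|W^*S_0W\|_2\le C+C\log(2d)\|H\|_2\|W\|_2^2.$$
Thus $\|W\|_2\le C$ when $c_1$ is small. Differentiation gives
$$\mathrm dw_j=-Q_j(\mathrm dS)w_j,\qquad\mathrm ds_j=w_j^\top(\mathrm dS)w_j.$$
It follows that $\|\mathrm dW\|_F+\|\mathrm ds\|_2\le C\|\mathrm dS\|_F$ and $|s_j(S)-s_j(S_0)|\le C\|H\|_2$.

All scalar square roots in (A.1) are therefore taken at points whose real part is positive and bounded away from zero. In particular, $|\mathrm dR_j|\le C\sqrt n|\mathrm ds_j|$. The matrix square root is given by its power series in $S^{-1}/K$, which has norm at most $1/4$, so its differential is bounded in Frobenius norm.

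Finally, the upper blocks of the first terms in (A.1) form the matrix
$$\sqrt n\Big[W+\big(W\operatorname{diag}(s)^{-1/2}U_1+(K\mathbf I-S^{-1})^{1/2}U_2\big)\operatorname{diag}(s)^{1/2}\Big].$$
Every factor inside the brackets has bounded spectral norm. The product rule proves (a).

**Proof of (b).** Let $\bar w_j=w_j(\Sigma)$, $\sigma_j^2=s_j(\Sigma)$ and $v_j=K\sigma_j^2\in[16,C]$. Given the first $j-1$ columns of $X$, Gaussian linear regression shows that
$$\sqrt n(w_j-\bar w_j)\sim N(0,\sigma_j^2Q_j),\qquad ns_j\sim\sigma_j^2\chi^2_{n-j+1},$$
independently.

For $S\in\mathcal K$, write $M_j=(K\mathbf I-Q_j)^{1/2}V_j$, where $V_j$ has orthonormal rows. For other $S$, set $V_j=[\mathbf I,0]$. By rotational invariance, the pairs $(V_ju_j,\theta_j)$ are independent of one another and of $X$. Condition on the first $j-1$ columns and on $(V_lu_l,\theta_l,u_l',\zeta_l)_{l<j}$. Then
$$w_j,\qquad\sqrt{ns_j}\,V_ju_j\sim N(0,\sigma_j^2\mathbf I_d),\qquad\widehat v_j\sim v_j\chi_{\nu_j}^2/\nu_j$$
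are independent. If $Q_j\preceq K\mathbf I$, it follows that
$$\sqrt n\,w_j+\sqrt{ns_j}(K\mathbf I-Q_j)^{1/2}V_ju_j\sim N(\sqrt n\,\bar w_j,v_j\mathbf I_d).\tag{A.2}$$

Let $g_j$ be the standard normal that is quantile-coupled to $\widehat v_j$. On $\{\widehat v_j\in[4,C]\}$, Taylor's theorem and (F5) give
$$R_j=\sqrt{p(v_j-2)}+\Big(\frac{pv_j^2}{2\nu_j(v_j-2)}\Big)^{1/2}g_j+q_j(v_j)\zeta_j+O_{L^2}(n^{-1/2}).$$
The two Gaussian terms sum to a $N(0,(v_j-2)/2)$ variable. By (F5) again, there is a function $\bar R_j$ of $(\widehat v_j,\zeta_j)$ with the law of $\sqrt{v_j-2}\,\chi_p$ and with $\bar R_j-R_j=O_{L^2}(p^{-1/2})$ on that event. Note that $\bar R_ju_j'\sim N(0,(v_j-2)\mathbf I_p)$.

Define $Z_{*j}$ as the vector in (A.2), padded with zeros, plus $\bar R_ju_j'$. If $Q_j\not\preceq K\mathbf I$, an event determined by the earlier columns, use a fresh vector with the same Gaussian law instead. The columns of $Z$ are then independent. The expected squared error in (b) is at most $Cd/p\le C$, plus a negligible contribution from the exceptional seeds by Cauchy–Schwarz.

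Column $j$ of $Z+\sqrt2\xi$ has mean $(\sqrt n\,\bar w_j,0)$ and covariance $\operatorname{diag}(2v_j\mathbf I_d,v_j\mathbf I_m)$. It therefore supplies independent vectors
$$\widetilde\beta_j\sim N(\beta_j,2K\sigma_j^2\mathbf I_{j-1}/n),\qquad z_j\sim N(0,\sigma_j^2\mathbf I_m),$$
where $\beta_j$ is the population coefficient for regressing variable $j$ on its predecessors. Writing $Y_{<j}$ for the columns already built, the decoder sets
$$Y_{*j}=Y_{<j}\widetilde\beta_j+\big(\mathbf I-2KY_{<j}Y_{<j}^\top/n\big)^{1/2}z_j.$$
It aborts if $2K\|Y_{<j}\|_2^2>n$. Until then, each column has conditional law $N(Y_{<j}\beta_j,\sigma_j^2\mathbf I)$, exactly as under $P_\Sigma^m$. Under that law, $2K\|Y\|_2^2>n$ has probability at most $e^{-cn}$. ∎

### A.3 Nearby samples have nearby noisy encodings

Call $X$ *regular* if $X^\top X/n\in\mathcal K$ and $\|X\|_{\infty,\infty}\le b$, where $b=C_1\sqrt{\log n}$ for a large constant $C_1$.

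**Proposition A.3.** Let $X,X'$ be jointly distributed regular matrices with $\operatorname{ham}(X,X')\le2n_2$. Suppose the law of each is at most $250$ times a probability law that is invariant under left multiplication by orthogonal matrices. Let $S,S'$ be their sample covariances. For an independent seed, put $\Phi=\Phi_\omega(S)$ and $\Phi'=\Phi_\omega(S')$. Then
$$\mathsf W_2^2\big((\Phi+\xi_1,\Phi'+\xi_2),\ (\Phi+\xi_1,\Phi+\xi_2)\big)\le CL_0.$$

*Proof.* Write $E=X'-X$ and $\Delta=\sqrt n(S'-S)$. We have $\|\Delta\|_2\le2\kappa\sqrt n$ and $\|\Delta\|_F\le Cn$.

**Step 1: a bound for each projection.** For an orthogonal projection $\Pi$ of rank $k$ on $\mathbb R^d$, let $h_\Pi(X)$ be the Frobenius distance from $X$ to
$$\{X_0:\ |(X_0\Pi)_{ij}|\le b\|\Pi_{*j}\|_2\text{ for all }i,j\}.$$
Put $B=4b^2\sqrt d\,n_2$. Column $j$ of $E$ has $\ell_1$ norm at most $2bN_j$, and $\sum_j\|\Pi_{*j}\|_2^2=k$. Taking $X_0$ nearest to $X$, Cauchy–Schwarz gives
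$$|\langle X\Pi,E\rangle|\le|\langle X_0\Pi,E\rangle|+|\langle X-X_0,E\Pi\rangle|\le B\sqrt k+h_\Pi(X)\|E\Pi\|_F.$$
The same bound holds for $X'$. With $h=h_\Pi(X)+h_\Pi(X')$, both
$$\|E\Pi\|_F^2=\langle(X'-X)\Pi,E\rangle\quad\text{and}\quad\sqrt n|\langle\Pi,\Delta\rangle|=|\langle(X'+X)\Pi,E\rangle|$$
are thus at most $2B\sqrt k+h\|E\Pi\|_F$. The first bound yields $\|E\Pi\|_F^2\le4B\sqrt k+h^2$. Substituting into the second,
$$\sqrt n|\langle\Pi,\Delta\rangle|\le4B\sqrt k+2h_\Pi(X)^2+2h_\Pi(X')^2.\tag{A.3}$$

Now fix $\Pi$ and $S\in\mathcal K$, and let $\bar X=\sqrt n\,OS^{1/2}$ with $O$ as in (F3). Column $j$ of $\bar X\Pi$ has uniform direction and length at most $\sqrt{2\kappa n}\|\Pi_{*j}\|_2$. A union bound shows that $h_\Pi(\bar X)=0$ with probability at least $1/2$. Since $h_\Pi$ is 1-Lipschitz, (F3) gives
$$\mathbb E\exp\{c\,h_\Pi(\bar X)^2\}\le C.\tag{A.4}$$

**Step 2: a sequence of experiments.** Define
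$$\Psi=(\sqrt nS,\Phi),\qquad\Psi'=(\sqrt nS',\Phi'),\qquad D=\Psi'-\Psi.$$
An *observation of $x$ with precision $a$* is $x+\xi/\sqrt a$. An observation with precision $a_1+a_2$ can be split into conditionally independent observations with precisions $a_1$ and $a_2$, by adding and subtracting suitable multiples of one fresh Gaussian vector.

For $i\ge1$, let $\mathcal F_i$ consist of $\omega$, an observation of $\Psi$ with precision $2i$, and an observation of $D$ with precision $2i^3$. Define $\mathcal F_i'$ in the same way with $\Psi'$ in place of $\Psi$. Set
$$\gamma_i=\max\big\{\|\mathbb E[D|\mathcal F_i]\|_{L^2},\ \|\mathbb E[D|\mathcal F_i']\|_{L^2}\big\}.$$
By Lemma A.2(a), $\gamma_i\le Cn$.

Let $t$ be independent and uniform on $[0,1]$, and put $S_t=(1-t)S+tS'$. Let $\mathcal G_i$ consist of $\mathcal F_i$, $t$, and $\widehat S=S_t+\sqrt{2/n}\,\xi$.

We claim that $\mathcal G_i$ can be simulated from either $\mathcal F_{i+1}$ or $\mathcal F_{i+1}'$, with the correct conditional law given $(X,X',\omega)$. Starting from $\mathcal F_{i+1}'$, split the observation of $\Psi'$ into precisions $2i+1$ and $1$. From the observation of $D$, obtain precisions $2i^3$, $2i(2i+1)$ and $1$, whose sum is at most $2(i+1)^3$. Subtraction gives an observation of $\Psi$ with precision $2i$, because
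$$\frac1{2i+1}+\frac1{2i(2i+1)}=\frac1{2i}.$$
The two observations with precision $1$ give $\Psi'-(1-t)D$ with noise variance at most $2$. Adding noise to its first component and rescaling gives $\widehat S$. Starting from $\mathcal F_{i+1}$, use $\Psi+tD$ and omit the subtraction.

**Step 3: removing the nonlinearity.** Let $J(\cdot)$ be $n^{-1/2}$ times the differential of $S\mapsto(\sqrt nS,\Phi_\omega(S))$ on $\mathcal D$, and set it to zero elsewhere. Its operator norm is at most $C$, and
$$D=\int_0^1J(S_t)\Delta\,\mathrm dt.$$
Define $\widehat J=\mathbb E_{\xi'}\operatorname{Re}J(\widehat S+\mathrm i\sqrt{2/n}\,\xi')$, which is a function of $\mathcal G_i$.

The perturbation $H=\sqrt{2/n}(\xi+\mathrm i\xi')$ has a law invariant under multiplication by complex numbers of modulus one. The event $\|H\|_2<c_1/\log n$ has the same invariance, and has probability at least $1-n^{-10}$. The mean value property of holomorphic functions therefore gives
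$$\mathbb E[\widehat J\,|\,X,X',\mathcal F_i,t]=J(S_t)+O(n^{-10})$$
in operator norm. With $M=\mathbb E[\Delta|\mathcal G_i]$, we obtain $\mathbb E[D|\mathcal F_i]=\mathbb E[\widehat JM|\mathcal F_i]+O(n^{-9})$. Hence
$$\|\mathbb E[D|\mathcal F_i]\|_{L^2}\le C\|M\|_{L^2}+1.\tag{A.5}$$

**Step 4: selecting a projection.** Group the eigenvalues of $M$ dyadically by absolute value, between $n^{-1/2}$ and $2\kappa\sqrt n$. There are a deterministic sign and a deterministic level $\lambda\le2\kappa\sqrt n$ such that
$$\|M\|_{L^2}^2\le1+Cx^2\log n,\qquad x=\lambda\sqrt{\bar k}.\tag{A.6}$$
Here $k$ counts the eigenvalues of $\pm M$ that are at least $\lambda$, and $\bar k=\mathbb Ek$. If $\bar k<1/n$, then $x\le C$. Assume from now on that $\bar k\ge1/n$.

The projections of rank $k$ have an $n^{-2}$-net in Frobenius norm with at most $e^{Ckd\log n}$ elements. Round the spectral projection for these $k$ eigenvalues to a net point $\Pi$. Then $\Pi$ is a finite-valued function of $\mathcal G_i$, and
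$$\lambda\bar k\le|\mathbb E\langle\Pi,\Delta\rangle|+C/n,\qquad\mathsf H(\Pi)\le C\bar kd\log n.\tag{A.7}$$
For the entropy bound, compare with the subprobability that gives mass $1-1/n$ to the zero projection and spreads mass $n^{-2}$ uniformly over each other net.

**Step 5: bounding the information in $\Pi$.** Simulate $\mathcal G_i$ from $\mathcal F_{i+1}$. Let $T$ consist of $\omega$, the observation of $\Psi$ in $\mathcal F_{i+1}$, and the fresh randomness used in the simulation. Given $T$, the projection $\Pi$ is a function of the observation of $D$. Applying Lemma A.1 conditionally on $T$, and then Cauchy–Schwarz,
$$\mathsf I(\Pi;X|T)\le\mathsf I(\Pi;D|T)\le2\sqrt{(i+1)^3\mathsf H(\Pi)}\;\gamma_{i+1}.$$

Let $\bar X$ be $X$ multiplied on the left by an independent uniform orthogonal matrix. Since $T$ depends on $X$ only through $S$, the chain rule and the domination hypothesis give
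$$\mathrm{KL}\big((T,X)\|(T,\bar X)\big)=\mathrm{KL}(X\|\bar X)\le\log250.$$
Take the reference law that has the marginals of $(T,\Pi)$ and $(T,\bar X)$, and makes $\Pi$ and $\bar X$ independent given $T$. Bound (A.4) holds under this law. The relative entropy of $(T,\Pi,X)$ from it is at most $\mathsf I(\Pi;X|T)+\log250$.

The variational inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$ now gives
$$\mathbb Eh_\Pi(X)^2\le C+C\sqrt{i^3\bar kd\log n}\;\gamma_{i+1}.\tag{A.8}$$
Simulating $\mathcal G_i$ from $\mathcal F'_{i+1}$ instead gives the same bound for $\mathbb Eh_\Pi(X')^2$.

**Step 6: the recursion.** Combine (A.3), (A.7) and (A.8), multiply by $\lambda$, and use $\lambda\le2\kappa\sqrt n$. This gives
$$x^2\le C+Cx\Big(\frac B{\sqrt n}+\sqrt{\frac{i^3d\log n}n}\,\gamma_{i+1}\Big).$$
Solve for $x$ and substitute into (A.6) and (A.5). The same argument applies to $\mathcal F_i'$. For $i\le3+\log_2n$, we get
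$$\gamma_i\le C\sqrt{L_0}+C\sqrt{\frac{d\log^5n}n}\,\gamma_{i+1}\le C\sqrt{L_0}+\frac12\gamma_{i+1}.$$
Iterating $\lceil\log_2n\rceil$ times and using $\gamma_i\le Cn$ yields $\gamma_2\le C\sqrt{L_0}$.

From $\mathcal F_2$ we can simulate observations $A_1,A_2$ of $\Psi$ and $A_3$ of $D$, each with precision $2$. Apply (F2) conditionally on $(A_1,A_2)$. It couples $A_3$, with $L^2$ error at most $\gamma_2$, to a vector $\xi/\sqrt2$ that is independent of $(A_1,A_2)$. The pairs
$$(A_1+\xi'/\sqrt2,\ A_2+A_3)\qquad\text{and}\qquad(A_1+\xi'/\sqrt2,\ A_2+\xi/\sqrt2)$$
are therefore within $\gamma_2$ in $\mathsf W_2$. Their $\Phi$-components have the two laws in the statement. ∎

### A.4 Completion of the proof

We show that the game in Section 3.2 has value at least $0.995$. Suppose it does not.

Nature's mixed strategies are the laws of $(a,X,\widetilde X)$ under which $X|a\sim P_{\Sigma_a}^n$ and $\operatorname{ham}(X,\widetilde X)\le n_2$. This set of laws is convex and tight. It is weakly closed because $\operatorname{ham}$ is lower semicontinuous. The payoff is affine and continuous in each player's strategy.

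By the minimax theorem (Sion, 1958), one such law holds every continuous rule to a winning probability below $0.995$, uniformly. Approximation in $L^1$ extends this to measurable rules, including the rule that samples from the posterior.

Given $\widetilde X$, draw a conditionally independent copy $(a',X')$ of $(a,X)$. Then $\operatorname{ham}(X,X')\le2n_2$, and
$$\mathbb P\{\rho(\tau(\Sigma_a),\tau(\Sigma_{a'}))>4r\}>0.005.$$
Let $\mathcal E$ be the event that this inequality holds and both matrices are regular. Since $n$ is large, $\mathbb P(\mathcal E)\ge1/250$. Conditional on $\mathcal E$, the pair $(X,X')$ satisfies the hypotheses of Proposition A.3.

Using one independent seed, construct $Z,Z'$ from $X,X'$ as in Lemma A.2(b). Conditional on $\mathcal E$, they are within $L^2$ distance $C$ of $\Phi,\Phi'$. Define the laws
$$\mathbb Q_1=\mathcal L(Z+\sqrt2\xi_1,\ Z'+\sqrt2\xi_2\mid\mathcal E),\qquad\mathbb Q_0=\mathcal L(Z+\sqrt2\xi_1,\ Z+\sqrt2\xi_2\mid\mathcal E).$$
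Proposition A.3, the triangle inequality and the last part of (F2) give
$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le CL_0.\tag{A.9}$$

Apply the decoder and then the clean estimator to each component. Let $F$ be the event that neither decoder aborts and the two estimates are more than $2r$ apart. Put $\delta=e^{-C_0L_0}$.

Under $\mathbb Q_0$, the event $F$ forces one estimate to be more than $r$ from $\tau(\Sigma_a)$. Thus $\mathbb Q_0(F)\le500\delta$. Under $\mathbb Q_1$, the event $F$ occurs whenever both decoders succeed and each estimate is within $r$ of its own target. Thus $\mathbb Q_1(F)\ge1-500(\delta+e^{-cn})\ge1/2$. By data processing,
$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\ge\tfrac12(C_0L_0-\log500)-\log2.$$
For large $C_0$ this contradicts (A.9).

It remains to treat a general $\Sigma\in\mathcal U$, with representative $\Sigma_a$. Their laws differ by at most $10^{-3}$ in total variation, so the accuracy of the clean estimator forces $\rho(\tau(\Sigma),\tau(\Sigma_a))\le2r$. Applying an adversary does not increase total variation. Our estimator is therefore within $6r$ of $\tau(\Sigma)$ with probability at least $0.993$. ∎

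**Proof of Corollary 4.5.** Here $L_0\le2\log^3n$. Run the given estimator on $C\log^3n$ disjoint clean batches. Report an output that is within $2r$ of more than half of the outputs, if one exists. By Hoeffding's inequality, this estimator is $(3r,e^{-C_0L_0})$-accurate. Apply Theorem 4.2. ∎

## Appendix B. Proof of Theorem 4.3

We first record a form of Marton's coupling. Let $\mu$ be a product law on the $nd$ cells, and let $\mathrm{KL}(\nu\|\mu)=\ell$. Reveal the cells in order, maximally coupling their conditional laws at each step. By Pinsker's inequality and the chain rule, the conditional disagreement probabilities $p_{ij}$ satisfy $\mathbb E\sum_{ij}p_{ij}^2\le\ell/2$.

The difference $N_j-\sum_ip_{ij}$ is a sum of martingale increments, with variance at most $\mathbb E\sum_ip_{ij}$. Hence
$$\mathbb E\sum_jN_j^2\le2n\,\mathbb E\sum_{ij}p_{ij}^2+2\,\mathbb E\sum_{ij}p_{ij}\le n\ell+\sqrt{2nd\ell}.\tag{B.1}$$

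Fix $\Sigma\in\mathcal U$. Let $\mathcal B$ be the set of inputs on which the robust estimator is within $r$ of $\tau(\Sigma)$ with probability at most $1/2$. Suppose that $P_\Sigma^n(\mathcal B)=e^{-\ell}$ with $\ell\le c\,dn_2^2/n$.

Write $X=G+\xi/\sqrt{2\kappa}$, where $G$ has independent $N(0,\Sigma-\mathbf I/(2\kappa))$ rows. Let $\mu_G$ be the product law of $X$ given $G$. Let $(\widetilde G,\widetilde X)$ have the law of $(G,X)$ conditioned on $X\in\mathcal B$. The chain rule gives
$$\mathrm{KL}(\widetilde G\|G)+\mathbb E\,\mathrm{KL}\big(\mathcal L(\widetilde X|\widetilde G)\,\|\,\mu_{\widetilde G}\big)=\ell.$$
By (F2), we can couple $G,\widetilde G$ so that $\mathbb E\|G-\widetilde G\|_F^2\le2\kappa\ell$. Then $\mathbb E\,\mathrm{KL}(\mu_G\|\mu_{\widetilde G})\le2\kappa^2\ell$.

Given $(G,\widetilde G)$, use (B.1) to couple both $\mu_G$ and $\mathcal L(\widetilde X|\widetilde G)$ to $\mu_{\widetilde G}$, and join the two couplings. Since $n_2\ge1$ and $c$ is small,
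$$\mathbb E\operatorname{ham}(X,\widetilde X)^2\le\frac Cd\big(n\ell+\sqrt{nd\ell}\big)\le\frac{n_2^2}2.$$
An adversary can therefore move $X$ into $\mathcal B$ with probability at least $1/2$. The estimator then fails with probability at least $1/4$, a contradiction. Thus $P_\Sigma^n(\mathcal B)\le e^{-c\,dn_2^2/n}$.

On clean input, report the first point of a fixed countable dense set whose closed $2r$-ball carries more than half of the robust estimator's output distribution. Outside $\mathcal B$, such a point exists and its ball meets the $r$-ball around $\tau(\Sigma)$. Its error is then at most $3r$. ∎

## Appendix C. Proof of Theorem 4.6

Write $\delta=\|\Sigma-\mathbf I\|_F$.

### C.1 Upper bound when $d\le c_0n/\log^5n$

Let $m=\lfloor c_0n\rfloor$. For $Y\sim P_\Sigma^m$, put $f(Y)=\|Y^\top Y/m-\mathbf I\|_F$ and $v=(d^2+d)/m$. Then
$$\mathbb Ef^2=\delta^2+\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2}m\ge\delta^2+v-\frac{4d^{3/2}\delta}m.$$
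So $\mathbb Ef^2=v$ under $H_0$. Under $H_1$, $\mathbb Ef^2\ge v+\alpha^2/2$, provided $\alpha\ge8d^{3/2}/m$.

To dispense with this proviso, we test the trace separately. Put $L=C_0L_0$ and $g(Y)=\|Y\|_F$. The function $g$ is 1-Lipschitz, and Gaussian concentration gives $|g-\sqrt{m\operatorname{tr}\Sigma}|\le C\sqrt L$ with probability at least $1-e^{-L}/2$. Rejecting when $|g-\sqrt{md}|>C\sqrt L$ therefore handles every alternative with $|\operatorname{tr}\Sigma-d|>C'\sqrt{dL/m}$, for a suitable constant $C'$.

For the remaining alternatives, $\operatorname{tr}\Sigma^2\ge2\operatorname{tr}\Sigma-d$ and $d\le m$ give
$$\mathbb Ef^2\ge\delta^2+v-Cd\sqrt L/m\ge v+\alpha^2/2,$$
as soon as
$$\alpha^2\ge C(L+d\sqrt L)/m.\tag{C.1}$$
The hypothesis of the theorem implies (C.1).

The gradient of $f$ has norm at most $2\|Y\|_2/m$. The Gaussian Poincaré inequality gives $\operatorname{Var}f\le C/m$. Also, $f$ is $C/\sqrt m$-Lipschitz on the convex set $\mathcal C=\{\|Y\|_2\le2\sqrt{\kappa m}\}$. The sets
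$$\mathcal C\cap\{f\le\sqrt v+C/\sqrt m\},\qquad\mathcal C\cap\{f\ge\sqrt{v+\alpha^2/2}-C/\sqrt m\}$$
have probability at least $1/2$ under the null and the remaining alternatives, respectively. Their Frobenius distance is at least
$$c\min\{\sqrt m\,\alpha,\ m\alpha^2/d\}-C.$$
By (C.1) and Gaussian concentration, choosing the nearer set errs with probability at most $e^{-L}/2$.

Reject if either this test or the trace test rejects. Both errors are then at most $e^{-L}$, and Theorem 4.2 supplies the robust test.

### C.2 Upper bound when $d>c_0n/\log^5n$

Let $G(X)$ be $XX^\top$ with its diagonal set to zero. The statistic of Cai & Ma (2013),
$$T(X)=\frac{\|G(X)\|_F^2}{n(n-1)}-\frac{2\|X\|_F^2}n+d,$$
has mean $\delta^2$ and variance at most $C(d^2/n^2+\delta^2/n)$.

Call $X$ *typical* if
$$\|X\|_{\infty,\infty}\le C\sqrt{\log N},\qquad\|G(X)\|_2\le C\sqrt{nN},\qquad\|G(X)X\|_{\infty,\infty}\le C\sqrt{nN}\log N.$$
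These bounds hold with probability at least $0.995$. The second follows from the usual bound on $\|XX^\top-(\operatorname{tr}\Sigma)\mathbf I\|_2$. For the third, condition on all rows except row $i$. Entry $(i,j)$ of $G(X)X$ is then a centered Gaussian with variance at most $\kappa\|X\|_2^2\|X_{*j}\|_2^2$. With high probability, this is at most $CN(n+\log N)$ for all $j$.

Let $X,X'$ be typical with $\operatorname{ham}(X,X')\le2n_2$. Then $E=X'-X$ has at most $2dn_2$ nonzero entries. Convexity of the squared norm gives
$$\|G(X')\|_F^2\ge\|G(X)\|_F^2+4\langle G(X)X,E\rangle+2\langle G(X)E,E\rangle.$$
Using typicality and $N\le Cd\log^5N$,
$$T(X)-T(X')\le\frac{Cdn_2\sqrt N\log^{3/2}N}{n^{3/2}}\le Cn_2(d/n)^{3/2}\log^4N.\tag{C.2}$$

Accept $H_0$ exactly when $\operatorname{ham}(\widetilde X,X')\le n_2$ for some typical $X'$ with $T(X')\le Cd/n$. Under $H_0$, the clean matrix qualifies with probability at least $0.99$. Under $H_1$, the clean matrix is typical and has $T(X)\ge\alpha^2/2$ with probability at least $0.99$. In that case (C.2) rules out every such $X'$.

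### C.3 Lower bound

We treat the three terms of $\psi$ separately.

**The term $dn_2^2/n^2$.** Take $\Sigma=(1+cn_2/n)\mathbf I$, and maximally couple each cell with a standard normal. Cells differ independently, each with probability at most $n_2/(2n)$. Since $n_2\ge C\log N$, a Chernoff bound keeps all columns within budget with probability at least $0.9$.

**The term $d/n$.** Let $q=\lfloor d/2\rfloor$, and let $a$ be at most a small constant. Draw a $q\times q$ matrix $A$ with independent $N(0,a/q)$ entries, and set
$$X=[\,X_1,\ X_1A+\sqrt{1-a}\,\xi\,],$$
where $X_1$ is an $n\times q$ standard Gaussian matrix. Add an independent standard column if $d$ is odd. With probability at least $0.9$ over $A$, the resulting covariance has spectrum in $[1/2,2]$ and satisfies $\delta^2\ge c\,ad$.

Condition on $X_1$ and average over $A$. The columns of the second block are then independent $N(0,\mathbf I+aR)$ vectors, where
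$$R=X_1X_1^\top/q-\mathbf I\succeq-\mathbf I,\qquad\mathbb E\|R\|_F^2=n(n+1)/q.$$
The relative entropy of this mixture from the null is at most $Cqa^2\mathbb E\|R\|_F^2\le Ca^2n^2$. For $a=c/n$, the two laws are within $0.1$ in total variation.

**The term $n_2(d/n)^{3/2}$.** Use the same mixture with
$$a=c\min\Big\{1,\ \frac{n_2\sqrt d}{n^{3/2}\sqrt{\log N}}\Big\}.$$
Given $X_1$, draw independent $g_j\sim N(0,\mathbf I_n)$. Column $j$ of the second block can be written as a mean vector plus independent $N(0,\mathbf I/2)$ noise. The mean is $(\mathbf I/2+aR)^{1/2}g_j$ under the mixture, and $g_j/\sqrt2$ under the null. Moreover,
$$\big\|(\mathbf I/2+aR)^{1/2}-\mathbf I/\sqrt2\big\|_F\le\sqrt2\,a\|R\|_F.$$
With probability at least $0.95$, the two means of every column thus differ in $\ell_1$ norm by at most
$$Can^{3/2}\sqrt{(\log N)/d}\le n_2/2.$$
Given the means, couple the cells maximally and independently. A cell differs with probability at most the absolute difference of its two means. A Chernoff bound now keeps all columns within budget with total probability at least $0.9$.

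In each construction, the prior gives mass at least $0.9$ to alternatives with the claimed separation. An adversary with uniform budget $n_2$ follows the coupling whenever it is within budget, which brings the observed law within $0.1$ of the null in total variation. A test of level $0.1$ then rejects with probability at most $0.2$. Power $0.9$ would require a rejection probability of at least $0.81$. Choosing the construction with the largest separation completes the proof. ∎
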